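\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\OP}{O_{\mathrm{P}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{A short proof of spectral volume convergence in cryo-EM, with corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian spectral volumes describe the motion of a flexible molecule through a few 3D maps, fitted by least squares to cryo-EM images.
Moscovich, Halevi, And\'en and Singer stated that these maps approach the expected spectral coefficients of the true volumes at the rate $1/\sqrt n$.
We show by a counterexample that this does not follow from their stated assumptions, because the Laplacian eigenvectors may be correlated with the image noise.
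After strengthening the independence assumption, we give a short proof that consists of one residual identity, two second moments and Markov's inequality.
It gives the original formula, with the same centering and rate, under two conditions which we show to be necessary.
We verify these conditions for Gaussian weights on noise-free coordinates.
\end{abstract}

\noindent{\it Keywords}: cryo-EM, continuous heterogeneity, spectral volumes, graph Laplacian, least squares

\section{Introduction}

A cryo-EM experiment records one noisy projection of each of many copies of a molecule.
If the molecule is flexible, the $n$ images come from different volumes $x_1,\ldots,x_n$, and no image determines its own volume.
Moscovich, Halevi, And\'en and Singer \cite{MHAS} couple the images through a graph that connects similar conformations.
They expand the volumes in the first $r$ eigenvectors $\hat\phi^{(0)},\ldots,\hat\phi^{(r-1)}\in\R^n$ of its Laplacian and fit the coefficients to the images.
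The fitted coefficients $\hat\alpha^{(0)},\ldots,\hat\alpha^{(r-1)}$ are the \emph{spectral volumes}.
See \cite{EDOS} for an adaptation to atomic models.

\subsection{Spectral volume convergence}\label{sec:original}

The main result of \cite{MHAS}, Theorem 1 in the numbering of the arXiv version, asserts that
\begin{equation}\label{eq:claim}
\hat\alpha^{(\ell)}=\E\Big[\frac1{\sqrt n}\sum_{s=1}^n\hat\phi^{(\ell)}_s x_s\Big]+\OP\Big(\frac1{\sqrt n}\Big),\qquad \ell=0,\ldots,r-1,
\end{equation}
under two assumptions:
\begin{itemize}
\item[(O1)] For each $s$, the entries $\hat\phi^{(0)}_s,\ldots,\hat\phi^{(r-1)}_s$ are independent of the imaging operator $P_s$.
\item[(O2)] For each fixed $\ell$, $\sum_s(\hat\phi^{(\ell)}_s)^4\to0$ in probability.
\end{itemize}
The argument in \cite{MHAS} is the only one we know of.
It starts with a variance lemma for sums with dependent weights.
The lemma is applied entrywise to the right-hand side of the normal equations, to the diagonal blocks of their matrix, and to the off-diagonal blocks.
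The inverse matrix is then expanded to first order.

That argument needs more than (O1) and (O2).
It treats the eigenvectors as uncorrelated with the noise.
Its lemma requires them to be independent of the backprojected images, and handles $\sum_s\hat\phi_s^{(\ell)}$ as a constant.
Its last step inverts $\E[P^\T P]$ and needs the matrix to converge at the rate $1/\sqrt n$, although (O2) supplies no rate.

\subsection{Least squares with random operators}

For $r=1$ and a constant eigenvector, the spectral volume is the least-squares estimate of the mean.
Katsevich, Katsevich and Singer \cite{KKS} proved its consistency using matrix concentration.

A standard device in least squares is to subtract the ideal solution first, so that only an orthogonal residual remains in the normal equations.
We take it from the work of Drineas, Mahoney, Muthukrishnan and Sarl\'os on sketching \cite[Lemma 1]{DMMS} and of Cohen, Davenport and Leviatan on random sampling \cite[proof of Theorem 2]{CDL}.
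We use their idea but none of their results.

It is also known that averaging noisy data with weights computed from the same data can create spurious structure.
Balanov, Bendory and Huleihel \cite{BBH} analyze this for Gaussian mixtures, and our counterexample is an instance of the same effect.

\subsection{Our contribution}

We do not prove \eqref{eq:claim} from (O1) and (O2) alone, since that implication is false.
Theorem~\ref{thm:counter} gives an instance of the algorithm of \cite{MHAS} in which both assumptions hold and the error does not even tend to zero.

We therefore replace (O1) by an independence assumption that also covers the noise, and keep (O2).
Theorem~\ref{thm:main} then bounds the error and yields \eqref{eq:claim} under two explicit conditions.
Its proof needs no auxiliary lemma, no division into cases and no expansion of an inverse.
Nothing is lost by this simplification: for bounded imaging operators, Theorem~\ref{thm:converse} shows that the two conditions hold whenever \eqref{eq:claim} does.

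Section~\ref{sec:problem} sets up the model and Section~\ref{sec:theory} states the results.
The main proof opens Appendix~\ref{app:proofs} and is independent of everything after it.
Appendix~\ref{app:gauss} treats Gaussian weights, including the counterexample.

\section{Problem formulation}\label{sec:problem}

The image size $N$ and the number $r$ are fixed while $n\to\infty$.
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or linear map.
Table~\ref{tab:symbols} collects the notation.

\begin{table}[t]\small\centering
\caption{List of symbols.}\label{tab:symbols}
\begin{tabular}{lll}
\bf Name & \bf Domain & \bf Description\\\hline
$x_s$, $e_s$ & $\R^{N^3}$ & Volume and its residual after spectral truncation\\
$y_s$, $\varepsilon_s$ & $\R^{N^2}$ & Image and its noise\\
$P_s$ & $\R^{N^2\times N^3}$ & Imaging operator\\
$A$, $Q_s$, $V$ & $\R^{N^3\times N^3}$ & $\E[P^\T P]$, $P_s^\T P_s-A$ and $\E[Q_s^2]$\\
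$\phi_s$ & $\R^r$ & Eigenvector entries of image $s$\\
$\hat\alpha$, $a$ & $\R^{N^3\times r}$ & Coefficients fitted to the images and to the true volumes\\
$\tau_n$, $\rho_n$ & $[0,\infty)$ & Fourth moment of the eigenvectors and error scale
\end{tabular}
\end{table}

\subsection{Forward model}

The images are
\begin{equation}\label{eq:model}
y_s=P_sx_s+\varepsilon_s,\qquad s=1,\ldots,n,
\end{equation}
where $(x_s)$, $(P_s)$ and $(\varepsilon_s)$ are three independent i.i.d.\ sequences and $\varepsilon_s\sim\mathcal N(0,\sigma^2I)$.
The known operator $P_s$ rotates the volume, projects it and applies a contrast transfer function (CTF).
Put
\[
A=\E[P^\T P],\qquad Q_s=P_s^\T P_s-A,\qquad V=\E[Q_s^2].
\]
As is implicit in \cite{MHAS}, we assume that $\E\|x\|^2$ and $\E\|P\|^4$ are finite and that the smallest eigenvalue $\lambda$ of $A$ is positive.

\subsection{Inverse problem}

Each image is assigned low-resolution coordinates $\beta_s\in\R^q$.
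These determine a symmetric weight matrix $W$, either by nearest neighbors or by the Gaussian kernel
\begin{equation}\label{eq:gauss}
W_{ij}=k(\beta_i,\beta_j),\qquad k(\beta,\beta')=e^{-\|\beta-\beta'\|^2/2b^2}.
\end{equation}
Let $D$ be the diagonal matrix of row sums of $W$.
The vectors $\hat\phi^{(\ell)}$ are orthonormal eigenvectors of $I-D^{-1/2}WD^{-1/2}$, in order of increasing eigenvalue.
With $\phi_s=(\hat\phi_s^{(0)},\ldots,\hat\phi_s^{(r-1)})^\T$, orthonormality reads
\begin{equation}\label{eq:ortho}
\sum_s\phi_s\phi_s^\T=I_r .
\end{equation}
The spectral volumes are the columns of any minimizer
\begin{equation}\label{eq:ls}
\hat\alpha\in\operatorname*{arg\,min}_{\alpha\in\R^{N^3\times r}}\ \sum_s\|y_s-\sqrt n\,P_s\alpha\phi_s\|^2 .
\end{equation}

\section{Theory}\label{sec:theory}

We first identify the coefficients of the true volumes and then compare $\hat\alpha$ with them.

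\subsection{Warmup: Clean volumes}

If the volumes were observed directly, the fitted coefficients and their residuals would be
\begin{equation}\label{eq:a}
a=\frac1{\sqrt n}\sum_sx_s\phi_s^\T,\qquad e_s=x_s-\sqrt n\,a\phi_s .
\end{equation}
By \eqref{eq:ortho} and Bessel's inequality,
\begin{equation}\label{eq:residual}
\sum_se_s\phi_s^\T=0,\qquad \|a\|^2\le\frac1n\sum_s\|x_s\|^2 .
\end{equation}
In this notation, \eqref{eq:claim} says that $\hat\alpha=\E a+\OP(n^{-1/2})$.

\subsection{Noisy projections}

We work under two assumptions.

\begin{assumption}\label{as:indep}
The family $(P_s,\varepsilon_s)_{s\le n}$ is independent of the family $(x_s,\phi_s)_{s\le n}$.
\end{assumption}

This is stronger than (O1), but the eigenvectors may still depend on the volumes in any way.
It holds when $\beta_s$ is a function of $x_s$, which is the idealization made in \cite[Section 3.1]{MHAS}.
It also holds when the graph is built from a second, independent measurement of each volume.
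It generally fails when the same noisy images are used both for the graph and in \eqref{eq:ls}.

\begin{assumption}\label{as:fourth}
The sum $\tau_n=\sum_s\|\phi_s\|^4$ tends to zero in probability.
\end{assumption}

This is (O2) for $\ell<r$, since $\tau_n$ lies between $\max_{\ell<r}\sum_s(\hat\phi_s^{(\ell)})^4$ and $r^2$ times this maximum.

The error is measured by
\begin{equation}\label{eq:rho}
\rho_n^2=\frac1n\sum_s\|\phi_s\|^2\big(e_s^\T Ve_s+\sigma^2\tr A\big).
\end{equation}
The first term comes from the randomness of the imaging operators and the second from the noise.
For a possibly random $\rho_n\ge0$, the notation $X_n=\OP(\rho_n)$ means that $\limsup_n\Pr[\|X_n\|>t\rho_n]\to0$ as $t\to\infty$.

\begin{theorem}[Spectral volume convergence]\label{thm:main}
Under Assumptions \ref{as:indep} and \ref{as:fourth},
\[
\hat\alpha=a+\OP(\rho_n).
\]
In particular, \eqref{eq:claim} holds whenever
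\begin{equation}\label{eq:cond}
\rho_n=\OP(n^{-1/2})\qquad\text{and}\qquad a-\E a=\OP(n^{-1/2}).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}.

\subsection{The rate $1/\sqrt n$}

Since $\sum_s\|\phi_s\|^2=r$, the first condition in \eqref{eq:cond} holds if the residuals are uniformly bounded.
It can also be obtained from $\tau_n=\OP(1/n)$.
This rate is anticipated in \cite{MHAS} just after (O2), and is derived in their Remark 4 from their spectral convergence assumption.

\begin{corollary}\label{cor:rate}
Suppose that Assumption \ref{as:indep} holds and $\tau_n=\OP(1/n)$.
\begin{itemize}
\item[(i)] If $\E\|x\|^4<\infty$, then $\hat\alpha=a+\OP(n^{-1/2})$.
\item[(ii)] If $(\phi_s)_{s\le n}$ is independent of $(x_s)_{s\le n}$ and $\sum_s\phi_s$ is non-random, then \eqref{eq:claim} holds.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:proofs}.
Case (ii) is the setting of the variance lemma of \cite{MHAS}, with weights that are independent of the data and have a fixed sum.
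It excludes eigenvectors that carry information about the conformations.
The next result covers such eigenvectors, and its hypotheses imply both of our assumptions.

\begin{corollary}\label{cor:gauss}
Let $\beta_s=\beta(x_s)$ for a fixed measurable map $\beta$, and suppose that the law $\nu$ of $\beta_s$ has compact support.
Use the weights \eqref{eq:gauss} with a fixed bandwidth, and put
\[
d(\beta)=\int k(\beta,\beta')\,\mathrm d\nu(\beta'),\qquad \tilde k(\beta,\beta')=\frac{k(\beta,\beta')}{\sqrt{d(\beta)d(\beta')}} .
\]
Suppose that the $r$ largest eigenvalues of the integral operator of $\tilde k$ on $L^2(\nu)$ are positive and simple, with unit eigenfunctions $f_0,\ldots,f_{r-1}$ in decreasing order.
Choose signs so that $\sum_s\hat\phi_s^{(\ell)}f_\ell(\beta_s)\ge0$.
Then \eqref{eq:claim} holds.
\end{corollary}

The proof is in Appendix~\ref{app:gauss}.

\subsection{Necessity of the changes}

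Imaging operators with uniformly bounded CTFs are bounded.
For these, Theorem~\ref{thm:main} has a converse, which is proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:converse}
Suppose that Assumptions \ref{as:indep} and \ref{as:fourth} hold and that $\|P\|$ is bounded.
Then \eqref{eq:claim} holds if and only if \eqref{eq:cond} does.
\end{theorem}

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:converse} use the graph only through \eqref{eq:ortho}.
In this generality, neither condition in \eqref{eq:cond} is automatic.
Take $r=1$ and $x_s=\mu$ with $\mu^\T V\mu>0$.
If $\phi_s=\pm n^{-1/2}$ with one common fair sign, then $a=\pm\mu$ and $\E a=0$.
If instead $\phi_s=(2m)^{-1/2}$ for $s\le m$ and $\phi_s=(2n-2m)^{-1/2}$ otherwise, with $m\to\infty$ and $m=o(n)$, then $\tau_n\to0$ and $a\to\mu/\sqrt2$.
The first $m$ terms of \eqref{eq:rho} then contribute $(1+o(1))\,\mu^\T V\mu/(8m)$, which is not $O(1/n)$.
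\end{remark}

Finally, Assumption~\ref{as:indep} cannot be weakened to (O1).

\begin{theorem}\label{thm:counter}
Let $N\ge3$, $r=1$ and $\sigma=1$, with uniformly random rotations and no CTF.
There are a bounded volume distribution and parameters of the algorithm of \cite{MHAS}, with Gaussian weights and positive $\hat\phi^{(0)}$, for which the following hold.
The matrix $A$ is invertible, {\rm(O1)} and {\rm(O2)} are satisfied, and $\tau_n=\OP(1/n)$.
Nevertheless, $\hat\alpha-\E a$ and $\hat\alpha-a$ converge almost surely to a nonzero vector.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}.

\section{Conclusion}

When the eigenvectors are independent of the imaging operators and the noise, the convergence of spectral volumes follows from the orthogonality of least-squares residuals.
The same identity determines exactly when the rate $1/\sqrt n$ holds.
When the graph is built from the images being fitted, a bias can persist as $n\to\infty$.
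We have not estimated its size for experimental data.

\appendix

\section{Proofs}\label{app:proofs}

We write $\E'$ for expectation conditional on $(x_s,\phi_s)_{s\le n}$.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Put $\delta=\hat\alpha-a$.
Since $y_s-\sqrt n\,P_sa\phi_s=P_se_s+\varepsilon_s$, the normal equations of \eqref{eq:ls} are
\[
\sum_sP_s^\T P_s\,\delta\,\phi_s\phi_s^\T=\frac1{\sqrt n}\sum_sP_s^\T(P_se_s+\varepsilon_s)\phi_s^\T .
\]
Substitute $P_s^\T P_s=A+Q_s$ and use $\sum_s\phi_s\phi_s^\T=I_r$ and $\sum_se_s\phi_s^\T=0$.
This gives
\begin{equation}\label{eq:key}
A\delta+F\delta=g,\qquad\text{where}\quad
F\delta=\sum_sQ_s\delta\,\phi_s\phi_s^\T,\quad
g=\frac1{\sqrt n}\sum_s(Q_se_s+P_s^\T\varepsilon_s)\phi_s^\T .
\end{equation}
By Assumption~\ref{as:indep}, both $F=\sum_s\phi_s\phi_s^\T\otimes Q_s$ and $g$ are, conditionally, sums of independent centered terms.
Their second moments therefore add:
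\begin{equation}\label{eq:moments}
\E'\|F\|^2=\tau_n\tr V,\qquad \E'\|g\|^2=\rho_n^2 .
\end{equation}
If $\|F\|\le\lambda/2$, then \eqref{eq:key} gives $\|\delta\|\le2\|g\|/\lambda$.
Hence, by the conditional Markov inequality,
\[
\Pr\big[\|\delta\|>2t\rho_n/\lambda\big]\le t^{-2}+\E\min\{1,\ 4\lambda^{-2}\tau_n\tr V\}\qquad\text{for all }t>0.
\]
The last term tends to zero by Assumption~\ref{as:fourth}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:rate}]
We have $\|e_s\|^2\le2\|x_s\|^2+2n\|a\|^2\|\phi_s\|^2$, and $a=\OP(1)$ by \eqref{eq:residual}.
So $\tau_n=\OP(1/n)$ implies
\begin{equation}\label{eq:rhobound}
\rho_n^2\le\frac{2\|V\|}{n}\sum_s\|\phi_s\|^2\|x_s\|^2+\OP(1/n).
\end{equation}
In case (i) the sum is at most $(\tau_n\sum_s\|x_s\|^4)^{1/2}=\OP(1)$.
In case (ii) it has mean $r\,\E\|x\|^2$.
In that case we also have $a-\E a=n^{-1/2}\sum_s(x_s-\E x)\phi_s^\T$, whose mean square is $r\,\E\|x-\E x\|^2/n$.
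Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:converse}]
Only necessity remains.
Put $B=A(a-\E a)$ and
\[
m^2=\E'\|g+B\|^2=\rho_n^2+\|B\|^2 .
\]
We must deduce $m=\OP(n^{-1/2})$ from \eqref{eq:claim}.

The random vectors $Q_1e+\theta P_1^\T\varepsilon_1$, with $e\in\R^{N^3}$ and $\theta\in\R$, form a finite-dimensional subspace of $L^4$.
On it the $L^2$ and $L^4$ norms are equivalent.
Thus the summands $g_s$ of $g$ satisfy $\E'\|g_s\|^4\le C(\E'\|g_s\|^2)^2$ for a fixed constant $C$, and
\[
\E'\|g\|^4\le\sum_s\E'\|g_s\|^4+3\rho_n^4\le(C+3)\rho_n^4 .
\]
It follows that $\E'\|g+B\|^4\le8(C+3)m^4$.
The Paley--Zygmund inequality states that $\Pr[Z\ge\E Z/4]\ge\frac9{16}(\E Z)^2/\E Z^2$ for $Z\ge0$ with $0<\E Z^2<\infty$.
Applied to $Z=\|g+B\|^2$, it shows that $\|g+B\|\ge m/2$ with conditional probability at least a constant $c_0>0$.
This is trivially true when $m=0$.

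By \eqref{eq:key},
\[
(A+F)(\hat\alpha-\E a)=g+B+F(a-\E a).
\]
If $\|g+B\|\ge m/2$ and $\|F\|\le\lambda/4$, the right side has norm at least $m/4$ and the left side has norm at most $2\|A\|\|\hat\alpha-\E a\|$.
Therefore
\[
c_0\Pr\Big[m>\frac t{\sqrt n}\Big]\le\Pr\Big[\|\hat\alpha-\E a\|>\frac{t}{8\|A\|\sqrt n}\Big]+\Pr\big[\|F\|>\lambda/4\big].
\]
The last term tends to zero by \eqref{eq:moments} and Assumption~\ref{as:fourth}.
Let $n\to\infty$ and then $t\to\infty$.
\end{proof}

\section{Gaussian weights}\label{app:gauss}

Write $M=D^{-1/2}WD^{-1/2}$.
In this appendix eigenvalues are listed in decreasing order, starting from index $0$, and padded with zeros.
Thus $\hat\phi^{(\ell)}$ belongs to the eigenvalue $\mu_\ell(M)$.
The following lemma and its proof are due to Rosasco, Belkin and De Vito \cite{RBD}, who state it as a tail bound.

\begin{lemma}\label{lem:eig}
Let $h$ be a bounded continuous positive semidefinite kernel on a subset of $\R^q$, and let $t_1,\ldots,t_n$ be i.i.d.\ with law $\nu$ on that set.
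Let $H$ be the integral operator of $h$ on $L^2(\nu)$ and let $H_n=(h(t_i,t_j)/n)_{i,j}$.
Then $\E\sup_\ell|\mu_\ell(H_n)-\mu_\ell(H)|^2\le\sup h^2/n$.
\end{lemma}

\begin{proof}
Write $h(t,t')=\langle\psi(t),\psi(t')\rangle$ in a Hilbert space.
The nonzero eigenvalues of $H_n$ and $H$ are those of $\frac1n\sum_s\psi(t_s)\otimes\psi(t_s)$ and of its expectation, respectively.
The Hilbert--Schmidt distance between these two operators has mean square at most $\sup h^2/n$.
Apply Weyl's inequality.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:gauss}]
Assumption~\ref{as:indep} holds because the graph is a function of the volumes.
The convergence of the eigenvectors at the rate $1/\sqrt n$ is known \cite{RBD,LBB}.
We need it in mean square, and derive this by the residual argument of Davis and Kahan \cite{DK}.

Fix $\ell<r$, let $\mu$ be the eigenvalue of $f_\ell$, and put
\[
v=(f_\ell(\beta_s)/\sqrt n)_{s},\qquad \tilde M=(\tilde k(\beta_i,\beta_j)/n)_{i,j}.
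\]
On the support of $\nu$, the kernel $k$ lies between a positive constant and $1$.
The same is true of $d$ and $D_{ss}/n$.
Hence $\tilde k$ is bounded, and so is $f_\ell$, by the eigenvalue equation.
Given $\beta_s$, the numbers $D_{ss}/n$ and $\sqrt n(\tilde Mv)_s$ are, up to $O(1/n)$, averages of $n-1$ bounded i.i.d.\ variables with means $d(\beta_s)$ and $\mu f_\ell(\beta_s)$.
Also, $\|v\|^2$ is an average of bounded i.i.d.\ variables with mean $1$.
Consequently
\[
\E\|M-\tilde M\|^2,\qquad \E\|Mv-\mu v\|^2,\qquad \E(\|v\|-1)^2
\]
are all $O(1/n)$.

Let $2\Delta>0$ be the distance from $\mu$ to the other eigenvalues of the integral operator.
By Lemma~\ref{lem:eig} and the inequalities of Weyl and Markov, outside an event of probability $O(1/n)$ we have $|\mu_j(M)-\mu|\ge\Delta$ for all $j\ne\ell$.
The component $v_\perp$ of $v$ orthogonal to $\hat\phi^{(\ell)}$ then satisfies $\|v_\perp\|\le\|Mv-\mu v\|/\Delta$.
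By the choice of sign, $\|v-\hat\phi^{(\ell)}\|\le2\|v_\perp\|+|\,\|v\|-1|$.
On the exceptional event, $\|v-\hat\phi^{(\ell)}\|$ is bounded.
With $f=(f_0,\ldots,f_{r-1})^\T$, we conclude that
\begin{equation}\label{eq:meansq}
\E\sum_s\|\phi_s-n^{-1/2}f(\beta_s)\|^2=O(1/n).
\end{equation}

In particular, $\max_s\|\phi_s\|^2=\OP(1/n)$.
This gives $\tau_n=\OP(1/n)$ and, by \eqref{eq:rhobound}, $\rho_n=\OP(n^{-1/2})$.
By \eqref{eq:meansq} and Cauchy--Schwarz, $a$ is within $O(n^{-1/2})$ in $L^1$ of $\frac1n\sum_sx_sf(\beta_s)^\T$, an average of i.i.d.\ terms with finite variance.
Hence $\E\|a-\E a\|=O(n^{-1/2})$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:counter}]
\emph{Step 1: The imaging operators.}
Let $\mathcal Fx(\omega)=\sum_ux[u]e^{-2\pi i\langle\omega,u\rangle}$, where $u$ runs over the voxel or pixel grid.
Without a CTF, the operator $P$ of a rotation $R$ is defined in \cite{MHAS} by $\mathcal F(Px)(\omega)=\mathcal Fx(R^{-1}(\omega,0))$ at the image frequencies $\omega$.
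The case $\omega=0$ says that projection preserves the sum of the entries.
So if $c$ is the positive constant image of unit norm, then $w=P^\T c$ is a nonzero vector that does not depend on $R$.

To see that $A$ is invertible, suppose $Ax=0$.
Then $Px=0$ almost surely, so $\mathcal Fx$ vanishes on a sphere centered at the origin.
Choose orthogonal vectors $p,p'$ on this sphere such that the numbers $\langle p',u\rangle$ are distinct.
The entire function $\theta\mapsto\mathcal Fx(p\cos\theta+p'\sin\theta)$ vanishes identically.
At $\theta=i\vartheta$ its terms have moduli $|x[u]|e^{2\pi\langle p',u\rangle\sinh\vartheta}$.
Unless $x=0$, one of them dominates as $\vartheta\to\infty$, which is impossible.

\medskip\noindent\emph{Step 2: The volumes and the graph.}
Fix $x_*$ with $w^\T x_*=1$ and let $x_s=\xi_sx_*$.
Here $\xi_s\in\{0,1\}$ equals $1$ with a probability $\eta\in(0,1)$ to be chosen in Step 5.
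The normalized total intensity of image $s$ is
\[
t_s=c^\T y_s=\xi_s+z_s,\qquad z_s=c^\T\varepsilon_s\sim\mathcal N(0,1).
\]
Run the low-resolution stage \cite[Section 3.3]{MHAS} with one principal component and with the images downsampled to one pixel.
That pixel is a fixed multiple of $t_s$.
Let $\bar t$ and $S_n^2$ be the empirical mean and variance of the $t_s$, so that $S_n^2\to1+\eta(1-\eta)>1$ almost surely.
When $S_n^2>1$, the coordinate $\beta_s$ is the scalar Wiener estimate, a fixed nonzero multiple of $(1-S_n^{-2})(t_s-\bar t)$.
A suitable fixed bandwidth in \eqref{eq:gauss} therefore gives
\[
W_{ij}=e^{-\theta_n(t_i-t_j)^2/2},\qquad\theta_n\to1\quad\text{almost surely.}
\]
This kernel converges uniformly to $h(t,t')=e^{-(t-t')^2/2}$.
The whole graph is a function of $(\xi_s,z_s)_{s\le n}$, which is independent of all the imaging operators.
So (O1) holds.

\medskip\noindent\emph{Step 3: Assumption {\rm(O2)}, for every $\ell$.}
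Since $M$ is positive semidefinite, $\mu_\ell(M)(\hat\phi_s^{(\ell)})^2\le M_{ss}=1/D_{ss}$.
Since $D_{ss}\le n$, we have $\mu_\ell(M)=\mu_\ell(W^{1/2}D^{-1}W^{1/2})\ge\mu_\ell(W/n)$.
Hence
\[
\sum_s(\hat\phi_s^{(\ell)})^4\le\max_s(\hat\phi_s^{(\ell)})^2\le\frac1{\mu_\ell(W/n)\,\min_sD_{ss}} .
\]
The Gaussian has a positive Fourier transform, so the integral operator of $h$ is injective on the infinite-dimensional $L^2$ space of the law of $t_1$.
By Lemma~\ref{lem:eig}, $\mu_\ell(W/n)$ therefore has a positive limit in probability.

It remains to show that $\min_sD_{ss}\to\infty$ in probability.
Let $L=\lfloor\sqrt{2\log n}\rfloor-1$.
With probability tending to one, $|t_s|\le L+3$ for all $s$.
Divide $[-L,L]$ into $2L$ unit intervals.
The number of points in each is binomial, with mean at least $c_1ne^{-L^2/2}\ge c_1e^L$ for a constant $c_1>0$.
By Chebyshev's inequality, all these numbers are at least $c_1e^L/2$ with probability $1-O(Le^{-L})$.
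Each $t_s$ is then within distance $4$ of every point of some interval, so $D_{ss}\ge c_1e^{L-8\theta_n}/2$.

\medskip\noindent\emph{Step 4: The limit.}
The lowest eigenvalue of the Laplacian is simple, and its positive eigenvector is $\phi_s=(D_{ss}/\sum_jD_{jj})^{1/2}$.
By the Glivenko--Cantelli theorem and integration by parts, $\frac1n\sum_jh(t,t_j)$ converges almost surely, uniformly in $t$, to $G_\eta(t)/\sqrt2$, where
\[
G_\eta(t)=(1-\eta)e^{-t^2/4}+\eta\,e^{-(t-1)^2/4}.
\]
So $\max_s|\sqrt n\,\phi_s-f(t_s)|\to0$ almost surely, for the bounded function $f=(G_\eta/\E G_\eta(t_1))^{1/2}$.
In particular, $\tau_n=\OP(1/n)$.
By the law of large numbers, $a\to a_\infty=\E[f(t_1)x_1]$ almost surely.
Since $\|a\|\le\|x_*\|$, we also have $\E a\to a_\infty$.

In the same way, the matrix and the right-hand side of the normal equations satisfy
\[
\sum_s\phi_s^2P_s^\T P_s\to A,\qquad
\frac1{\sqrt n}\sum_s\phi_sP_s^\T y_s\to Aa_\infty+\E[f(t_1)P_1^\T\varepsilon_1].
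\]
The vector $\varepsilon_1-z_1c$ is centered and independent of $(t_1,P_1)$.
The last expectation is thus $\gamma w$, where $\gamma=\E[f(t_1)z_1]$.
It follows that both $\hat\alpha-\E a$ and $\hat\alpha-a$ converge almost surely to $\gamma A^{-1}w$.

\medskip\noindent\emph{Step 5: The limit is nonzero.}
With $z\sim\mathcal N(0,1)$, the number $\gamma$ is a positive multiple of
\[
\Gamma(\eta)=(1-\eta)\,\E\big[z\sqrt{G_\eta(z)}\big]+\eta\,\E\big[z\sqrt{G_\eta(1+z)}\big].
\]
As $G_0$ is even, $\E[z\sqrt{G_0(z)}]=0$.
Moreover, $|\sqrt{G_\eta}-\sqrt{G_0}|/\eta\le|G_1-G_0|/\sqrt{G_0}$, which is bounded.
By dominated convergence and the formula $\E[ze^{-z^2/8+\kappa z}]=(4/5)^{3/2}\kappa\,e^{2\kappa^2/5}$,
\begin{align*}
\lim_{\eta\downarrow0}\frac{\Gamma(\eta)}\eta
&=\tfrac12\,\E\big[ze^{-z^2/8+z/2-1/4}\big]+\E\big[ze^{-z^2/8-z/4-1/8}\big]\\
&=\tfrac14\,(4/5)^{3/2}\big(e^{-3/20}-e^{-1/10}\big)<0 .
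\end{align*}
Hence $\gamma\ne0$ for every sufficiently small $\eta>0$.
\end{proof}

\end{document}
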